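# Restless bandits with imperfect feedback: how patience, information and persistence move the index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the comparative statics of the marginal productivity (MP) index and the Whittle index of a restless project driven by a hidden, positively correlated two-state Markov chain. Our main tool is the signed occupation measure created by one extra activation at the threshold. We prove that this measure is a mean-preserving spread for every finite feedback law, and deduce that the index is always nondecreasing in the discount factor. For one-sided ACK/NACK feedback we also prove that no garbling raises the index, and that the index is nondecreasing in the persistence of the chain when its stationary law is held fixed. Both properties can fail for other feedback. Every law with two inequivalent unfavorable signals has a garbling with a strictly larger Whittle index for some chain and belief, and the same can happen for a binary symmetric channel. In opportunistic spectrum access, telling collisions from busy readings can lower the priority of a channel.

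## 1 Introduction

### 1.1 Background and motivation

Niño-Mora [11] analyzes restless projects whose hidden state is good or bad. Activating a good project returns an ACK with probability $\kappa$, and every other activation returns a NACK. Outside an intermediate range of beliefs he obtains the index in closed form. Inside that range it is given by series whose terms follow Christoffel and Sturmian words. The plots in [11, Appendix E] suggest that the index grows with the discount factor $\beta$ and with $\kappa$. They show no monotone dependence on the autocorrelation $\rho$.

These plots prompt a general question. The excess of the index over the immediate reward is a premium for information. *Must this premium grow when the controller is more patient, when the feedback is more informative, or when the state is more persistent?*

For a restless project the answer is not evident. Better feedback makes today's observation more valuable, but it also improves the observation that a passive controller would make tomorrow. The index measures the difference between these two effects. We obtain the following answers.

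| Change | ACK/NACK feedback | Arbitrary finite feedback |
|---|---|---|
| Raising $\beta$ | never lowers the index | never lowers the index |
| Garbling the feedback | never raises the index | can raise the index |
| Raising $\rho$, stationary law fixed | never lowers the index | can lower the index |

### 1.2 Related work on index monotonicity and imperfect feedback

#### 1.2.1 Rested bandits

The Gittins index is nondecreasing in the discount factor (Kelly [4]). It is the critical charge of a stopping problem, so it cannot rise when the observations are garbled in Blackwell's sense [1]. Gittins and Wang [3] and Yu [12] prove monotonicity in prior uncertainty. These results concern projects that stay frozen while passive.

#### 1.2.2 Restless bandits with explicit indices

Liu and Zhao [7] give the Whittle index of the present model under perfect sensing. For an age-of-information model, Niño-Mora [10, §6] derives parameter monotonicity from explicit formulas. He also notes that the index there need not be monotone in the transmission success probability. That parameter changes the physical dynamics, whereas our garblings change only what is observed.

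#### 1.2.3 Closest work under imperfect feedback

Meshram, Manjunath and Gopalan [8] and Liu, Weber and Zhang [6] prove indexability under parameter restrictions. We take from [9, 11] the MP index, the policy-invariant mean belief path, and the use of log-odds to obtain contraction. Li [5] uses the same contraction to prove threshold optimality in moving-target search. Dance and Silander [2] compare the two deterministic orbits leaving a threshold by majorization, which is the closest precedent for our Theorem 4.2. We know of no earlier proof of any entry in the table for imperfect feedback.

### 1.3 Goals, approach, and contributions

Our goal is to compare the indices of two models without computing either. We write their difference as an integral involving a convex value function of one model and a signed occupation measure of the other. The contributions are as follows.

- **(C1)** One extra activation at the threshold spreads the discounted distribution of beliefs in convex order (Theorem 4.2).
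- **(C2)** The index is nondecreasing in $\beta$ for every feedback law (Theorem 4.4).
- **(C3)** The ACK/NACK index dominates that of every garbling, and is nondecreasing in $\rho$ at a fixed stationary law (Theorem 4.6).
- **(C4)** Both parts of (C3) fail for general feedback (Theorem 5.2). Among laws that certify success and otherwise report bad news, the first part characterizes ACK/NACK (Corollary 5.3).

The results are stated for the MP index. The auxiliary Proposition 3.1 identifies it with the Whittle index for all ACK/NACK parameters and in all our counterexamples.

### 1.4 Organization of the paper

Sections 2 and 3 describe the model and the index. Section 4 proves the monotonicity results, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the longer proofs.

## 2 A general feedback model and an instantiation in spectrum access

### 2.1 The model

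A project has a hidden state in $\{0,1\}$, with action-independent transition probabilities $p_{ij}>0$ and $\rho\triangleq p_{11}-p_{01}>0$. The belief $x\in[0,1]$ is the probability of state 1. Passivity earns nothing and moves the belief to
$$\phi(x)\triangleq p_{01}+\rho x=x^0+\rho(x-x^0),\qquad x^0\triangleq p_{01}/(1-\rho).$$

Activation earns expected reward $x$ and returns a signal $y$ from a finite set. Nothing else is observed. A *feedback law* $Q$ specifies the probabilities $q_y(0)$ and $q_y(1)$, not both zero, of each signal in the two states. Put
$$q_y(x)\triangleq(1-x)q_y(0)+xq_y(1),\qquad \psi_y(x)\triangleq\frac{xq_y(1)}{q_y(x)},\qquad \ell_y\triangleq\frac{q_y(1)}{q_y(0)}\in[0,\infty].$$
Signal $y$ has probability $q_y(x)$ and leads to belief $\phi\psi_y(x)$, where juxtaposition denotes composition. It is *unfavorable* if $\ell_y<1$. A *garbling* of $Q$ is obtained by passing the signal through a state-independent random map into a finite set.

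The passive and active transition operators are $T$ and $KT$, where
$$Th\triangleq h\circ\phi,\qquad Kh(x)\triangleq\sum_y q_y(x)\,h(\psi_y(x)).$$
We use three standard facts.

- If $h$ is affine, so is each term of $Kh$, and $Kh=h$.
- Consequently, $K$ preserves convexity and $Kh\ge h$ for convex $h$.
- $K$ preserves monotonicity. For nondecreasing $h$, the mean of $h(\psi_y(x))$ given the state is nondecreasing in $x$, and is at least as large in state 1 as in state 0.

The *ACK/NACK law* $Q_\kappa$, with $0<\kappa\le1$ and $\epsilon\triangleq1-\kappa$, has $(q_y(0),q_y(1))$ equal to $(0,\kappa)$ for ACK and $(1,\epsilon)$ for NACK. We write $\psi(x)=\epsilon x/(1-\kappa x)$ for its NACK posterior. The iterates of $\phi\psi$ converge monotonically to a fixed point $x^1\in[p_{01},x^0)$; see [11, §4.1] for $\kappa<1$, while $x^1=p_{01}$ for $\kappa=1$. The reward in [11] is $r\kappa x$, so the index there is $r\kappa$ times ours.

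### 2.2 Illustrative example: keeping the sensor reading

In opportunistic spectrum access (OSA), suppose that a user transmits exactly when the channel is sensed available. Let $\delta$ and $\epsilon$ be the miss-detection and false-alarm probabilities. There are three outcomes:
$$\text{ACK }(0,\,1-\epsilon),\qquad \text{sensed busy }(1-\delta,\,\epsilon),\qquad \text{collision }(\delta,\,0).$$
The model of [11] pools the last two into a NACK. It is therefore a garbling of this three-outcome law, with the same rewards.

## 3 Restless bandit indexation

Fix $0<\beta<1$. Under an activation charge $\lambda$, the optimal value $V^*$ and the advantage of activation $\Delta$ satisfy
$$V^*=\max\{\beta TV^*,\;x-\lambda+\beta KTV^*\},\qquad \Delta(x,\lambda)\triangleq x-\lambda+\beta(K-I)TV^*(x).$$

The $z$-threshold policy is active exactly when $x>z$. The policy $\langle a,z\rangle$ takes action $a$ first and follows the threshold policy afterwards. Starting from belief $z$, let $f$ and $g$ be the differences in discounted reward and discounted number of activations between $\langle1,z\rangle$ and $\langle0,z\rangle$. Lemma 4.1 shows that $g>0$. The *MP index* [9] is
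$$m(z)\triangleq f/g.$$
Always $m(0)=0$ and $m(1)=1$, so we assume $0<z<1$ from Section 4 onward.

**Proposition 3.1 (Identification with the Whittle index).** *Let $q_-\triangleq\sum_{\ell_y<1}q_y(0)$. Suppose that* (i) *$Q=Q_\kappa$, or* (ii) *$\beta\rho(1+q_-)<1$. Then $m$ is an increasing homeomorphism of $[0,1]$, and $\Delta(x,\lambda)$ has the sign of $m(x)-\lambda$. Thus the project is indexable with Whittle index $m$.*

See Appendix A.3 for the proof. Condition (ii) holds for every law when $\beta\rho<1/2$.

## 4 Comparing indices via marginal occupation measures

### 4.1 Marginal occupation measures and their properties

Let $X(t)$ and $A(t)$ be the belief and the action at time $t$. For $a\in\{0,1\}$, define the signed measure
$$\sigma^a(B)\triangleq\sum_{t\ge0}\beta^t\Bigl[\mathbb P_z^{\langle1,z\rangle}\{X(t)\in B,\,A(t)=a\}-\mathbb P_z^{\langle0,z\rangle}\{X(t)\in B,\,A(t)=a\}\Bigr],$$
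and put $\sigma\triangleq\sigma^0+\sigma^1$. The measure $\sigma^0$ is carried by $[0,z]$ and $\sigma^1$ by $[z,1]$, with $\sigma^1(\{z\})=1$. The time-zero terms cancel in $\sigma$, which is therefore carried by $[p_{01},p_{11}]$.

Both actions give the next belief the mean $\phi(x)$, so $\sigma$ has zero mass and zero mean. Hence
$$g=\int d\sigma^1=-\int d\sigma^0,\qquad f=\int x\,d\sigma^1=-\int x\,d\sigma^0.\tag{1}$$
Conditioning on the previous period gives, for bounded Borel $h$,
$$\int h\,d\sigma=\beta\int KTh\,d\sigma^1+\beta\int Th\,d\sigma^0.\tag{2}$$
If $z\ge x^0$, the policy $\langle0,z\rangle$ never activates and keeps the belief at or below $\phi(z)$ from time 1. Thus
$$\sigma^1\ge0\quad\text{and}\quad\sigma\ge0\text{ on }(\phi(z),1]\qquad(z\ge x^0).\tag{3}$$

**Lemma 4.1.** *We have $g>0$, and $\int w\,d\sigma^1\ge0$ for every nonincreasing $w\ge0$. If $z<x^0$, then also $\sigma([0,s])\ge0$ for $s<\phi(z)$.*

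See Appendix A.1 for the proof.

**Theorem 4.2 (An extra activation spreads beliefs).** *For every feedback law and all $s\in\mathbb R$,*
$$U(s)\triangleq\int(x-s)^+\,d\sigma\ge0.$$
*Hence $\int h\,d\sigma=\int U\,dh'\ge0$ for every convex Lipschitz $h$, and $m(z)-z=U(z)/g\ge0$.*

*Proof.* Since $\sigma$ has zero mass and mean, $U(s)=\int(s-x)^+d\sigma$ as well. The function $U$ is continuous and vanishes outside $(0,1)$. Let $U_*\le0$ be its minimum.

Suppose $s\le\phi(z)$, and apply (2) to $h=(s-x)^+$. The function $KTh$ is nonnegative and nonincreasing, so its integral is nonnegative by Lemma 4.1. Also $Th=\rho(\phi^{-1}(s)-x)^+$ vanishes on $[z,1]$. Therefore
$$U(s)\ge\beta\rho\,U(\phi^{-1}(s))\ge\beta\rho\,U_*.$$

Suppose $s>\phi(z)$, and apply (2) to $h=(x-s)^+$. Now $Th$ vanishes on $[0,z]$. The function $KTh$ is nonnegative and convex, with slopes in $[0,\rho]$. On $[z,1]$ it therefore equals $c+\int(x-s')^+\pi(ds')$, where $c\ge0$ and $\pi$ is a positive measure on $[z,1]$ of mass at most $\rho$. Thus
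$$U(s)=\beta cg+\beta\int U\,d\pi\ge\beta\rho\,U_*.$$

The two cases give $U_*\ge\beta\rho\,U_*$, so $U_*=0$. Finally, $U(z)=f-zg$ by (1). ∎

### 4.2 A comparison identity

**Proposition 4.3 (Convexity of the indifference value).** *For every feedback law there is a convex, nondecreasing, Lipschitz function $V$ on $[0,1]$ with*
$$V=\beta TV\ \text{ on }[0,z],\qquad V=x-m(z)+\beta KTV\ \text{ on }[z,1].\tag{4}$$
*Its derivative has a positive jump at $z$. If $z\ge x^0$, then $V=0$ on $[0,z]$.*

The proof, in Appendix A.2, does not assume that a threshold policy is optimal.

Now consider a second model, marked by tildes, with the same threshold $z$. Apply (2) for the first model to $h=\tilde V$, and substitute (4) for the second model on the left. By (1),
$$g\,\bigl(\tilde m(z)-m(z)\bigr)=\int(\tilde\beta\tilde K\tilde T-\beta KT)\tilde V\,d\sigma^1+\int(\tilde\beta\tilde T-\beta T)\tilde V\,d\sigma^0.\tag{5}$$

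### 4.3 Dependence on the discount factor

**Theorem 4.4 (Patience).** *For every feedback law, $m(z)$ is nondecreasing in $\beta$. It is strictly increasing if one activation at $z$ can move the belief strictly to either side of $z$. For $Q_\kappa$ this is the case when $x^1<z<p_{11}$.*

*Proof.* Let the models differ only in that $\tilde\beta>\beta$, and let $\tilde c>0$ be the jump of $\tilde V'$ at $z$. By (5), (2) and Theorem 4.2,
$$\tilde m(z)-m(z)=\frac{\tilde\beta-\beta}{\beta g}\int U\,d\tilde V'\;\ge\;\frac{\tilde\beta-\beta}{\beta}\,\tilde c\,\bigl(m(z)-z\bigr)\;\ge\;0.$$
By (4), $m(z)-z=\beta(K-I)TV(z)$. Since $V$ is convex with a corner at $z$, this Jensen gap is positive under the stated condition. ∎

In particular, the index has a monotone limit as $\beta\nearrow1$. In the ACK/NACK model, the optimal action at a given belief and charge switches at most once as $\beta$ grows, from passive to active.

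### 4.4 Dependence on information and persistence under ACK/NACK feedback

**Lemma 4.5.** *Let $Q=Q_\kappa$ and $x^1\le z<x^0$. For every $s\in[0,1]$,*
$$\text{(a)}\ \int_{[0,s]}x\,d\sigma^1\ge0,\qquad\text{(b)}\ \int_{(s,1]}(x-x^0)\,d\sigma\ge0.$$

See Appendix A.4 for the proof.

**Theorem 4.6 (Information and persistence).** *Let $m$ be the index under $Q_\kappa$.*

(a) *The index $\tilde m$ under any garbling of $Q_\kappa$ satisfies $\tilde m\le m$ on $[0,1]$.*

(b) *With $x^0$, $\kappa$ and $\beta$ fixed, $m(z)$ is nondecreasing in $\rho\in(0,1)$ for every $z$.*

*Proof.* (a) Every signal of a garbling has $\tilde q_y(1)\ge\epsilon\tilde q_y(0)$, so $\tilde\psi_y\ge\psi$. If $z<x^1$, then under either law the belief exceeds $z$ from time 1 onward. Thus $\sigma^0=-\delta_z$, and both indices equal $z$ by (1).

Let $z\ge x^1$. For $h=(k-x)^+$ with $k\in[0,1]$, and $o\triangleq(1-x)/x$,
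$$\frac{(K-\tilde K)h(x)}{x}=\bigl(ko-\epsilon(1-k)\bigr)^+-\sum_y\bigl(\tilde q_y(0)\,ko-\tilde q_y(1)(1-k)\bigr)^+.$$
All terms vanish while $ko\le\epsilon(1-k)$. Beyond that point the first term has slope $k$ in $o$, and the sum has slope at most $k$. The expression is therefore nonnegative and nonincreasing in $x$.

The convex function $T\tilde V$ is an affine function plus a positive mixture of such $h$. Hence $(K-\tilde K)T\tilde V=x\,w(x)$ with $w\ge0$ nonincreasing, and (5) gives
$$g\,\bigl(m(z)-\tilde m(z)\bigr)=\beta\int x\,w(x)\,d\sigma^1.$$
This is nonnegative by Lemma 4.5(a) if $z<x^0$, and by (3) otherwise.

(b) Let $\tilde\rho=c\rho$ with $c>1$. Extend $\tilde V$ affinely beyond $[0,1]$ with its end slopes, and put $\tilde V_s(x)\triangleq\tilde V(x^0+s(x-x^0))$. Then $\tilde T\tilde V=T\tilde V_c$, so (5) and (2) give
$$g\,\bigl(\tilde m(z)-m(z)\bigr)=\int(\tilde V_c-\tilde V)\,d\sigma=\int_1^c\!\!\int(x-x^0)\,\tilde V'\bigl(x^0+s(x-x^0)\bigr)\,\sigma(dx)\,ds.$$

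If $x^1\le z<x^0$, the inner integrand is $x-x^0$ times a nonnegative nondecreasing function, and Lemma 4.5(b) applies. If $z\ge x^0$, then $\tilde V_c-\tilde V$ is nonnegative and vanishes on $[0,\phi(z)]$, so (3) applies. If $z<x^1$, then $m(z)=z\le\tilde m(z)$ by Theorem 4.2. ∎

**Remark 4.7.** For $\kappa'<\kappa$, the law $Q_{\kappa'}$ is a garbling of $Q_\kappa$. The index of [11] is therefore nondecreasing in $\kappa$ even after division by $r\kappa$. Every law is a garbling of $Q_1$, so every MP index lies between the myopic index and the perfect-sensing index of [7]. The nonmonotone dependence on $\rho$ plotted in [11] arises because $p_{01}$ is held fixed there, which makes $x^0$ move.

## 5 Failures of monotonicity under other feedback

### 5.1 An exact formula for the MP index

For an affine function $e$, define affine functions
$$Pe\triangleq\beta Te,\qquad N_ye(x)\triangleq\beta\bigl[(1-x)\,q_y(0)\,e(p_{01})+x\,q_y(1)\,e(p_{11})\bigr].$$
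Then $\sum_yN_y=P$. Suppose $e$ is decreasing with root $k\in(p_{01},p_{11})$. Then $Pe$ and $N_ye$ are decreasing, with roots $\phi^{-1}(k)$ and $\psi_y^{-1}\phi^{-1}(k)$. The latter is read as $1$ if $\ell_y=0$ and as $0$ if $\ell_y=\infty$.

For $z\in(p_{01},p_{11})$, grow a tree $\mathcal E$ of affine functions from $e_0\triangleq z-x$ by two rules:

- $Pe$ is a child of $e$ if its root lies in $(p_{01},z)$.
- $N_ye$ is a child of $e$ if its root lies in $(z,p_{11})$.

The *contribution* of a node $e$ is
$$C(e)\triangleq\sum_{y:\ \operatorname{root}(N_ye)>z}N_ye\;-\;\mathbf 1_{\{\operatorname{root}(Pe)\ge z\}}\,Pe.$$

**Proposition 5.1.** *If $\sum_{e\in\mathcal E}|e'|<\infty$, then $m(z)$ is a root of the affine function $\Phi\triangleq e_0+\sum_{e\in\mathcal E}C(e)$.*

See Appendix A.5 for the proof.

### 5.2 An OSA instance

In Section 2.2 take
$$p_{01}=0.3,\quad p_{11}=0.7,\quad\epsilon=0.1,\quad\delta=0.05,\quad z=0.325.$$
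Let $j$ denote NACK for the pooled law and "sensed busy" for the three-outcome law, and put $e_1=N_je_0$. ACK and collision always produce the roots $0$ and $1$. The remaining roots, to four decimals, are:

| Law | $Pe_0$ | $e_1$ | $Pe_1$ | $N_je_1$ |
|---|---|---|---|---|
| Pooled | 0.0625 | 0.4000 | 0.2500 | 0.7692 |
| Three outcomes | 0.0625 | 0.3878 | 0.2194 | 0.7275 |

In both cases $\mathcal E=\{e_0,e_1\}$ and $\Phi=e_0+Ne_0+Ne_1$, where $N$ is the sum of $N_y$ over the signals other than ACK. The odds $m/(1-m)=-\Phi(0)/\Phi(1)$ are
$$\frac{0.325+0.025\beta+0.00625\beta^2}{0.675+0.0375\beta+0.001875\beta^2}\ \ \text{(pooled)},\qquad\frac{0.325+0.025\beta+0.005375\beta^2}{0.675+0.0375\beta+0.0019125\beta^2}\ \ \text{(three outcomes)}.$$

For every $\beta$, the better-observed channel has the strictly smaller index. At $\beta=0.9$ the two indices are approximately $0.33172$ and $0.33126$. Both are Whittle indices, because $\rho<1/2$.

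### 5.3 General counterexamples

**Theorem 5.2.**

(a) *Let $Q$ have two unfavorable signals with different likelihood ratios. There are $p_{01}$, $\rho$, a belief $z$ and a garbling of $Q$ whose index at $z$ strictly exceeds that of $Q$ for every $\beta$.*

(b) *Let $\beta^2+\beta^3>1$. There are $p_{01}$, $\rho$, $z$ and a binary symmetric channel with a binary garbling whose index at $z$ is strictly larger.*

(c) *Let $\rho_0<1$ and $\beta\rho_0>1/2$. There are a binary law, $x^0$, $z$, and values $\rho<\tilde\rho$ as close to $\rho_0$ as desired, such that $\tilde m(z)<m(z)$ at the common stationary belief $x^0$.*

*All these models satisfy Proposition 3.1(ii), so the indices compared are Whittle indices.*

See Appendix A.6 for the proof. Call a law *success-certifying* if one signal has $\ell_y=\infty$ and all others are unfavorable.

**Corollary 5.3 (Characterization of ACK/NACK feedback).** *Fix $\beta$. A success-certifying law has an index at least that of each of its garblings, for all chains and beliefs, if and only if its unfavorable signals share one likelihood ratio.*

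*Proof.* If they do, the law has the same operator $K$ as some $Q_\kappa$ and is a garbling of it, so Theorem 4.6(a) applies. Otherwise Theorem 5.2(a) applies. ∎

### 5.4 What is not proved here

Outside Proposition 3.1, our results concern the MP index only. We do not settle the conjecture of [11] on partial conservation laws, which also requires positive marginal work away from the threshold. We do not classify all laws that dominate their garblings, nor decide whether monotonicity in $\rho$ holds for every law when $\beta\rho\le1/2$.

## 6 Conclusions

The two monotonicities suggested by the plots in [11] hold for all parameters, and monotonicity in persistence holds once the stationary law is fixed. Monotonicity in the discount factor follows from a convex-order property shared by all feedback laws. The other two depend on the form of the feedback. In particular, refining a NACK into two kinds of failure can lower a project's priority while leaving its dynamics and rewards unchanged.

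## Appendix A: Supplementary proofs

### A.1 Proof details for Section 4.1

We prove a statement that will be used twice. Let $J\subseteq[0,1]$ be a compact interval containing $z$ and $[p_{01},p_{11}]$. Consider a project on $J$ with discount factor $b\in(0,1)$, passive operator $T$, and an active Markov operator $S$ that preserves monotonicity. Define $\sigma^a$ and $g=\int d\sigma^1$ as before, so that (2) holds with $b,S$ in place of $\beta,KT$. Let $G(x)$ be the expected discounted number of activations under the $z$-threshold policy.

**Lemma A.1.** *Suppose there is a continuous, strictly increasing $\theta$ on $J$ such that $\theta-S\theta$ and $\theta-T\theta$ are nondecreasing. Then $g>0$, $\sigma^1([0,s])\ge0$ for all $s$, and $G$ is nondecreasing.*

*Proof.* If $z\ge x^0$, then $\sigma^1\ge\delta_z$ and $G=\mathbf 1_{\{x>z\}}(1+bSG)$. Iterating this equation from zero shows that $G$ is nondecreasing. Assume from now on that $z<x^0$.

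Let $\mathcal L_c$ be the set of $h$ such that $h$ and $c\theta-h$ are nondecreasing. Both $S$ and $T$ preserve $\mathcal L_c$; for example, $c\theta-Sh=c(\theta-S\theta)+S(c\theta-h)$.

Take $w\ge0$ with $-w\in\mathcal L_c$. Define $D_0\triangleq(w(z)-w)\mathbf 1_{\{x\ge z\}}$ and
$$D_{n+1}\triangleq\begin{cases}bTD_n,&x\le z,\\ b\,[SD_n-SD_n(z)+TD_n(z)],&x\ge z.\end{cases}$$
The two branches agree at $z$, so $D_n\in\mathcal L_{cb^n}$ by induction. The oscillation of $D_n$ is thus $O(b^n)$, and $|D_{n+1}(z)|\le b|D_n(z)|+O(b^n)$. Hence $H\triangleq\sum_nD_n$ converges uniformly and is nondecreasing. For some constant $k$,
$$H=bTH\ \text{ for }x\le z,\qquad H=k-w+bSH\ \text{ for }x\ge z.\tag{6}$$

Since $\phi(z)>z$, we have $H(z)=bH(\phi(z))\ge bH(z)$, so $H(z)\ge0$. At the right endpoint $\bar x$ of $J$, (6) then gives $k\ge(1-b)H(\bar x)\ge0$. Applying (2) to $H$ yields
$$\int w\,d\sigma^1=kg,\qquad k\ge0.\tag{7}$$

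For $s\in J$, choose $w=\min\{1,(1-(\theta-\theta(s))/\eta)^+\}$ and let $\eta\searrow0$. The left side of (7) tends to $\sigma^1([0,s])$. For $s=z$ this limit is $1$, which forces $g>0$. Then (7) gives $\sigma^1([0,s])\ge0$ for every $s$.

By (6), $H$ is the value of the threshold policy for the active reward $k-w$. For $s=z$ we have $k\to1/g$, and $w\to0$ pointwise above $z$. Dominated convergence gives $H\to G/g$, so $G$ is nondecreasing. ∎

*Proof of Lemma 4.1.* Apply Lemma A.1 with $J=[0,1]$, $b=\beta$, $S=KT$ and $\theta(x)=x$. A nonincreasing $w\ge0$ is a positive mixture of indicators of lower intervals, so the first two claims follow.

Let $z<x^0$, and put $M(s)\triangleq\sigma((-\infty,s])$. For $s<\phi(z)$, apply (2) to $\mathbf 1_{\{x\le s\}}$. The first term on the right is nonnegative, so $M(s)\ge\beta M(\phi^{-1}(s))$. The iterates $\phi^{-n}(s)$ decrease and eventually become negative, where $M=0$. ∎

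### A.2 Proof details for Section 4.2

We first describe how $K$ acts on derivatives. For bounded Borel $v$ with primitive $F$, and $0<x<1$, put
$$\dot Kv(x)\triangleq\sum_y\Bigl[\bigl(q_y(1)-q_y(0)\bigr)F(\psi_y(x))+\omega_y(x)\,v(\psi_y(x))\Bigr],\qquad\omega_y(x)\triangleq\frac{q_y(0)q_y(1)}{q_y(x)}.$$
The terms containing $F$ sum to
$$\int_0^1v(s)\sum_{y:\ \psi_y(x)>s}\bigl(q_y(1)-q_y(0)\bigr)\,ds.$$
The inner sum is nonnegative, because it runs over the signals whose likelihood ratio exceeds some level. So $\dot K$ is a positive operator.

Suppose $v$ is nondecreasing. In the $y$th term of $KF$, replace $F$ by its supporting line of slope $v(\psi_y(x))$ at $\psi_y(x)$. The result is a supporting line of $KF$ at $x$ with slope $\dot Kv(x)$. Hence $\dot Kv$ is nondecreasing and has primitive $KF$. In particular $\dot K1=1$. Thus $\dot K$ is a Markov operator that preserves monotonicity, and $\sum_y\omega_y\le1$.

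Let $\theta(x)\triangleq\log(x/(1-x))$. Concavity of $x(1-x)$ gives $\phi(x)(1-\phi(x))\ge\rho x(1-x)$, that is, $(T\theta)'\le\theta'$. Differentiation, together with $\psi_y(1-\psi_y)=x(1-x)\omega_y/q_y$, gives
$$(\dot KT\theta)'(x)=\sum_y\frac{\omega_y(x)^2}{q_y(x)}\,(T\theta)'(\psi_y(x))\le\frac{\sum_y\omega_y(x)}{x(1-x)}\le\theta'(x).$$

*Proof of Proposition 4.3.* By the preceding bounds, Lemma A.1 applies with $S=\dot KT$ and $b=\beta\rho$, on $J=[\eta,1-\eta]$ for all small $\eta$. Its functions $G$ agree on overlaps. They define a bounded, nonnegative, nondecreasing $v$ on $(0,1)$ with
$$v=\beta\rho\,Tv\ \text{ on }(0,z],\qquad v=1+\beta\rho\,\dot KTv\ \text{ on }(z,1).$$
The jump of $v$ at $z$ is at least $1+\beta\rho(\dot K-I)Tv(z)$. This is the quantity $g$ of the auxiliary project, which is positive.

Let $V$ be a primitive of $v$. Then $V-\beta TV$ is constant on $[0,z]$, and we choose the additive constant in $V$ to make it zero. Likewise, $V-\beta KTV=x-k$ on $[z,1]$ for some constant $k$. Equations (1) and (2) give $f-kg=0$, so $k=m(z)$. If $z\ge x^0$, then $\phi$ maps $[0,z]$ into itself, and $V=\beta TV$ forces $V=0$ there. ∎

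### A.3 Proof details for Section 3

*Proof of Proposition 3.1.* The value iterates $V_n$, started from zero, converge uniformly to $V^*$. They and $V^*$ are convex, with slopes in $[0,1/(1-\beta\rho)]$. Fix $0<\lambda<1$, so that $\Delta(0,\lambda)=-\lambda<0$ and $\Delta(1,\lambda)=1-\lambda>0$. We first show that $\Delta(\cdot,\lambda)$ has exactly one zero.

*Case (i).* Let $B_h(x)\triangleq h(x)-xh'(x+)$, which is nonincreasing for convex $h$. We claim that
$$B_{V_n}(\psi(x))-B_{V_n}(x)\le\lambda\qquad(0\le x<1).\tag{8}$$
This holds for $n=0$. Assume it for $n$, and put $h^0\triangleq\beta TV_n$ and $h^1\triangleq x-\lambda+Kh^0$.

Since $\psi$ is convex and $\psi(x^0)<x^0$, we have $\psi\phi<\phi\psi$. Therefore
$$B_{h^0}(\psi(x))-B_{h^0}(x)=\beta\int_{(\phi\psi(x),\,\phi(x)]}(s-p_{01})\,dV_n'(s)\le\beta\int_{(\psi\phi(x),\,\phi(x)]}s\,dV_n'(s)\le\beta\lambda.$$
Direct differentiation gives $B_{h^1}=-\lambda+B_{h^0}\circ\psi$. Hence $B_{h^1-h^0}\le-(1-\beta)\lambda$, which says that
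$$\frac{h^1-h^0+(1-\beta)\lambda}{x}\quad\text{is nondecreasing.}\tag{9}$$

So $V_{n+1}$ equals $h^0$ below some threshold and $h^1$ from that threshold on. If $\psi(x)$ and $x$ lie on the same side, the left side of (8) for $V_{n+1}$ is at most $\beta\lambda$. Otherwise it equals $B_{h^0}(\psi(x))-B_{h^1}(x)=\lambda$. This proves (8). Passing to the limit in (9) shows that $\Delta(x,\lambda)/x$ is strictly increasing.

*Case (ii).* Let $v$ be the right derivative of $V^*$. From the definition of $\dot K$,
$$\dot K\mathbf 1_{[x,1]}(x)=\sum_{\ell_y\ge1}\bigl[(1-x)q_y(1)+xq_y(0)\bigr]\ge1-q_-.$$
As $Tv$ is nonnegative and nondecreasing, $\dot KTv\ge(1-q_-)Tv$. Almost everywhere, therefore,
$$\partial_x\Delta\ge1-\frac{\beta\rho\,q_-}{1-\beta\rho}>0.$$

*Conclusion.* For $\lambda\le0$ we have $\Delta\ge x-\lambda$, with equality at $x=0$. For $\lambda\ge1$ we have $V^*=0$ and $\Delta=x-\lambda$. So for each $\lambda\in[0,1]$ there is a unique zero $z(\lambda)$, with $z(0)=0$ and $z(1)=1$. It is continuous in $\lambda$ because $\Delta$ is jointly continuous.

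Applying (2) to $V^*$ at threshold $z(\lambda)$ gives $f-\lambda g=0$, so $m(z(\lambda))=\lambda$. Thus $z(\cdot)$ is injective, hence an increasing homeomorphism with inverse $m$. The sign statement follows. ∎

### A.4 Proof details for Section 4.4

*Proof of Lemma 4.5.* Let $u_t\triangleq(\phi\psi)^t(p_{11})$ and $\Gamma_t\triangleq\prod_{j<t}(1-\kappa u_j)$, so that $\kappa\sum_t\Gamma_tu_t\le1$.

Passive steps start at or below $z$, and $\phi(z)>x^1$. Hence only an ACK can take the belief out of $[0,\phi(z)]$. A belief above $\phi(z)$ therefore occurs only as some $u_t$, after an ACK and $t$ NACKs. The two policies differ by $\kappa f$ in their expected discounted numbers of ACKs, and $f=gm(z)>0$. Thus
$$\sigma=\beta\kappa f\sum_{t:\ u_t>\phi(z)}\beta^t\Gamma_t\,\delta_{u_t}\qquad\text{on }(\phi(z),1].\tag{10}$$

(a) Let $R^a(s)\triangleq\int_{[0,s]}x\,d\sigma^a$. Define $R$ as $R^0$ on $[0,z)$ and as $R^1$ on $[z,1]$. Then $R=0$ below $p_{01}$, and (10) gives $R\ge(1-\beta)f$ on $[\phi(z),1]$. Also $R\ge R^0+R^1$ everywhere, by (1).

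For $0\le s<z$, apply (2) to $x\mathbf 1_{\{x\le\phi(s)\}}$ and to $\mathbf 1_{\{x\le\phi(s)\}}$. This gives
$$(R^0+R^1)(\phi(s))=p_{01}\,\sigma([0,\phi(s)])+\beta\rho\bigl[\epsilon R^1(\psi^{-1}(s))+R^0(s)\bigr],$$
where the term with $\epsilon$ is absent if $\kappa=1$. The first term on the right is nonnegative by Lemma 4.1.

Take negative parts and integrate over $s\in[0,z)$. Since $\phi'=\rho$ and $\epsilon\psi'\le1$,
$$\int_0^1R^-\le\beta\rho^2\Bigl[\int_z^1R^-+\int_0^zR^-\Bigr].$$
So $R\ge0$ almost everywhere, and everywhere by right-continuity. As $R^1=0$ below $z$, this proves (a).

(b) For $s<\phi(z)$, the integral equals $(x^0-s)\,\sigma([0,s])+U(s)$. This is nonnegative by Lemma 4.1 and Theorem 4.2.

For $s\ge\phi(z)$, (10) shows that it is a positive multiple of $\sum_{t<n}\beta^td_t$, where $d_t\triangleq\Gamma_t(u_t-x^0)$ and $n$ is the number of $t$ with $u_t>s$. If $u_n>x^0$, all terms are positive. Otherwise, note that the next belief has mean $\phi(u_t)$, so $d_{t+1}=\rho d_t-\kappa\Gamma_tu_td_0$. Summing gives
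$$(1-\beta\rho)\sum_{t<n}\beta^td_t=\Bigl(1-\beta\kappa\sum_{t<n}\beta^t\Gamma_tu_t\Bigr)d_0-\beta^nd_n\ge0.\qquad∎$$

### A.5 Proof details for Section 5.1

*Proof of Proposition 5.1.* Let $\Psi\triangleq\sum_{e\in\mathcal E}e^+$, a convex Lipschitz function. Then
$$\beta T\Psi=\sum_e(Pe)^+,\qquad\beta KT\Psi=\sum_{e,y}(N_ye)^+.$$
By construction of the tree, $\Psi$ has the same distributional second derivative as $\beta T\Psi$ on $(p_{01},z)$, and as $\beta KT\Psi$ on $(z,p_{11})$. So there are affine functions $a_0,a_1$ with
$$\Psi-\beta T\Psi=a_0\ \text{ on }[p_{01},z],\qquad\Psi-\beta KT\Psi=a_1\ \text{ on }[z,p_{11}].$$
These intervals carry $\sigma^0$ and $\sigma^1$. Equations (1) and (2) therefore give $a_0(m(z))=a_1(m(z))$.

Compute $a_0$ from left tangents at $z$, and $a_1$ from right tangents. The only node with root $z$ is $e_0$, so the two tangents of $\Psi$ differ by $e_0$. The remaining terms give $a_0-a_1=\Phi$. ∎

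### A.6 Proof details for Section 5.3

*Proof of Theorem 5.2(a).* Merge signals with equal likelihood ratios, which leaves $K$ unchanged, and let $\ell_i<\ell_j<1$. Choose $s\in(\psi_j(\tfrac12),\tfrac12)$ such that $s<\psi_y(\tfrac12)$ whenever $\ell_y>\ell_j$. For small $\rho<1/2$, put
$$p_{01}\triangleq\tfrac12-\rho s,\qquad z\triangleq\phi\psi_j(\tfrac12).$$
Then $z<\phi(s)=\tfrac12$, and $e_1\triangleq N_je_0$ has root $\tfrac12$.

The roots of $Pe_0$, $Pe_1$, $N_ye_0$ for $y\ne j$, and $N_ye_1$ are, respectively,
$$\psi_j(\tfrac12),\qquad s,\qquad\psi_y^{-1}\psi_j(\tfrac12),\qquad\psi_y^{-1}(s).$$
They do not depend on $\rho$, and none equals $\tfrac12$. The first two lie below $\tfrac12$, and the last two lie above it exactly when $\ell_y\le\ell_j$. As $\rho\to0$, the interval $[p_{01},p_{11}]$ shrinks to $\{\tfrac12\}$. For small $\rho$, therefore, $\mathcal E=\{e_0,e_1\}$ and
$$\Phi=e_0+Ne_0+NN_je_0,\qquad N\triangleq\sum_{\ell_y\le\ell_j}N_y.$$

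Garble by reporting signal $i$ as $j$ with a small probability $\tau$. The strict inequalities between roots persist, $N$ is unchanged, and $N_j$ becomes $N_j+\tau N_i$. Hence $\Phi$ increases by $\tau NN_ie_0$. This function is positive on $[0,1]$, because $N_ie_0>0$ on $[p_{01},p_{11}]$. Both versions of $\Phi$ are decreasing, so the root strictly increases. None of these choices depends on $\beta$. ∎

*Proof of Theorem 5.2(b).* Take $\rho=1/3$, $p_{01}=p$ small, and signals $-$ and $+$ with probabilities $(1-p^2,p^2)$ and $(p^2,1-p^2)$. Define
$$k_4\triangleq\tfrac16,\quad k_3\triangleq\phi\psi_-(k_4),\quad k_2\triangleq\phi(k_3),\quad k_1\triangleq\phi\psi_+(k_2),\quad z\triangleq\phi\psi_-(k_1).$$
As $p\to0$, both $k_3$ and $z$ are $p+O(p^2)$, while $k_2=\tfrac43p+O(p^2)$ and $k_1=p_{11}-O(p)$. With the monotonicity of $\phi\psi_-$, this gives
$$p<k_3<z<k_2<k_4<k_1<p_{11}.$$
The tree has five nodes, as the following roots show.

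| Node $e$ | Root of $N_+e$ | Root of $Pe$ | Root of $N_-e$ | $C(e)$ |
|---|---|---|---|---|
| $e_0$ | $O(p^2)$ | $O(p^2)$ | $k_1$ | $N_-e_0$ |
| $e_1=N_-e_0$ | $k_2$ | $\to1$ | $\to1$ | $0$ |
| $e_2=N_+e_1$ | $O(p^2)$ | $k_3$ | $\to1$ | $N_-e_2$ |
| $e_3=Pe_2$ | $O(p^2)$ | $O(p^2)$ | $k_4$ | $N_-e_3$ |
| $e_4=N_-e_3$ | $O(p^2)$ | $\to\frac12$ | $\to1$ | $-N_+e_4$ |

Thus
$$\Phi=e_0+N_-e_0+LN_+N_-e_0,\qquad L\triangleq N_-+N_-P-N_+N_-P.$$
Put $\eta\triangleq e_1(0)$, which is positive and $O(p^2)$. In the supremum norm on $[0,1]$, we have $e_1=O(\eta)$. Also $e_2=O(p\eta)$, since $e_1(p_{11})=O(p\eta)$. Hence $\Phi=e_0+O(p^2)$ is decreasing, and $m(z)=O(p)$.

Garble by reporting $-$ as $+$ with probability $\tau$. This replaces $N_-$ by $(1-\tau)N_-$ and $N_+$ by $N_++\tau N_-$. For fixed $p$ and small $\tau$, the shape of the tree and the form of $\Phi$ are unchanged. At $\tau=0$,
$$\partial_\tau\Phi=-e_1+LN_-e_1+O(p\eta).$$
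For affine $e$ and $x=O(p)$, both $N_-e(x)$ and $Pe(x)$ equal $\beta e(0)+O(p\|e\|)$, while $N_+e(x)=O(p\|e\|)$. Therefore
$$\partial_\tau\Phi(m(z))=\eta\,\bigl(\beta^2+\beta^3-1+O(p)\bigr)>0$$
for small $p$. A small garbling thus strictly raises the root. ∎

*Proof of Theorem 5.2(c).* For small $s>0$, take $z=1-s$ and $x^0=1-s^2$. At $\rho=\rho_0$, choose $\ell\in(0,1)$ so that the posterior map $\psi_-$ with likelihood ratio $\ell$ satisfies $\phi\psi_-\phi(z)=z$. Use signals $-$ and $+$ with probabilities $(\tau,\tau\ell)$ and $(1-\tau,1-\tau\ell)$. Then $q_-=\tau$, so Proposition 3.1(ii) holds for small $\tau$.

We vary $\rho$ with $x^0$, $z$ and $\ell$ fixed. We have $N_-e_0=\beta\tau a$, where
$$a(x)\triangleq(1-x)(z-p_{01})-\ell x(p_{11}-z),\qquad\partial_\rho a(x)=(1-x)x^0-\ell x(1-x^0).$$
At $\rho_0$ we have $1-\phi(z)=\rho_0s+O(s^2)$, $\partial_\rho\phi(z)=-s+s^2$, and $a'=-\rho_0+O(s)$. Hence
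$$D\triangleq\frac{d}{d\rho}\bigl[a(z)-\beta a(\phi(z))\bigr]\Big|_{\rho_0}=s\,(1-2\beta\rho_0)+O(s^2).$$
Fix $s$ so that $D<0$, and let $\tau\to0$.

The root $k$ of $a$ equals $\phi(z)$ at $\rho_0$, and $k-\phi(z)$ has a positive derivative in $\rho$. The interval $(\phi(z),\phi\psi_+(z))$ has length of exact order $\tau$. So there is $c>0$ such that $k$ lies in this interval for $\rho_0<\rho<\rho_0+3c\tau$. For these $\rho$ the nodes contribute as follows.

- The node $e_0$ contributes $e_1\triangleq N_-e_0$, which is also its child.
- The nodes $P^ne_0$ with $n\ge1$ contribute nothing and have no children $N_ye$. Indeed, $\psi_-\phi<\phi\psi_-$ as in Appendix A.3, so $z<\phi\phi\psi_-(z)$ at and near $\rho_0$.
- For $e_1$, the root of $N_+e_1$ lies below $z$, and those of $Pe_1$ and $N_-e_1$ lie above $z$. So $C(e_1)=-N_+e_1$, and the only possible child is $N_-e_1$, of slope $O(\tau^2)$.

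For any node $e$, the root of $N_+e$ lies below that of $Pe$, so at most one of the two is a child. The children of $e$ thus have total absolute slope at most $\beta\rho(1+\tau)|e'|$. Hence Proposition 5.1 applies, and the descendants of $e_1$ have total absolute slope $O(\tau^2)$.

Each node satisfies $|C(e)'|\le|e'|$ and $C(e)(z)=\beta(K-I)Te^+(z)=O(\tau|e'|)$. Since $\Phi=e_0+O(\tau)$, we have $m(z)=z+O(\tau)$. The descendants of $e_1$ therefore contribute $O(\tau^3)$ at $m(z)$.

It follows that $m(z)=m_1(\rho)+O(\tau^3)$, uniformly in these $\rho$, where $m_1(\rho)$ is the root of $e_0+\beta\tau(a-N_+a)$. Since $N_+=P+O(\tau)$, also after differentiation in $\rho$, we get $m_1'(\rho)=\beta\tau D+O(\tau^2)$. Raising $\rho$ from $\rho_0+c\tau$ to $\rho_0+2c\tau$ therefore changes $m(z)$ by
$$\beta cD\,\tau^2+O(\tau^3)<0.\qquad∎$$
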